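# Antithetic Stochastic Gradient Algorithm without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antithetic multilevel estimators allow stochastic gradient Langevin dynamics to compute expectations at the cost $\varepsilon^{-2}$ of independent sampling. The analysis of Majka, Sabate-Vidales and Szpruch expands both the gradient and the test function to second order. We ask whether the cancellation survives when neither can be expanded. We show that it survives in the step size, provided that the test function is averaged over time, and that it fails in the batch size. For arbitrary strongly convex losses whose subgradients grow linearly and have $p>2$ moments, the level variance is $O(h^\gamma)$ for every $\gamma<\min(3,p)/2$. This holds for Lipschitz test functions and for indicators of convex sets, and the exponent $3/2$ is sharp. We obtain an unbiased estimator of the stationary expectation with batch size one, finite variance and finite expected cost. The proof replaces Taylor's formula by an entropy balance for the joint law of the coupled chains.

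## 1 Introduction

Let $\nu$ be a distribution of data, not necessarily an empirical one, and let $v(x,\xi)$ be a loss which is convex in $x\in\mathbb R^d$. For $\beta>0$ we want to compute $(f,\pi)=\int f\,d\pi$, where
$$\pi(dx)\propto \exp\big(-2\beta^{-2}V(x)\big)\,dx,\qquad V(x)=\int v(x,\xi)\,\nu(d\xi).\tag{1.1}$$
We have access to independent samples $\xi_k\sim\nu$ and to subgradients $g(x,\xi)\in\partial_xv(x,\xi)$. Stochastic Gradient Langevin Dynamics (SGLD) with step $h$ is the chain
$$Y_k=Y_{k-1}-h\,g(Y_{k-1},\xi_k)+w_k,\tag{1.2}$$
where the $w_k\sim\mathcal N(0,\beta^2hI)$ are independent of each other and of the data.

The Multi-index Antithetic Stochastic Gradient Algorithm (MASGA) of Majka, Sabate-Vidales and Szpruch [20] corrects the bias of (1.2) by refining the step and the batch size. In each direction, the data of a fine chain are shared out between two coarse chains, and the fine chain is compared with their average. The analysis in [20] uses fourth moments of $g$, two bounded derivatives of $g$ and two bounded derivatives of $f$.

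**Mean-square error analysis.** If level $\ell$ of a multilevel estimator has variance $V_\ell$ and cost $C_\ell$, then root mean square error $\varepsilon$ costs about $\varepsilon^{-2}(\sum_\ell\sqrt{V_\ell C_\ell})^2$. Halving $h$ doubles the cost, so we want a variance of order $h^\gamma$ with $\gamma>1$.

Two chains fed with different data are at distance $\sqrt h$, which gives only $\gamma=1$. If the two coarse chains are at $x\pm D$, averaging them replaces a first difference of the drift $a$ by
$$a(x+D)+a(x-D)-2a(x).\tag{1.3}$$
For smooth $a$ this is of order $|D|^2\approx h$, and one obtains $\gamma=2$.

**Motivational example.** In Bayesian median regression with an elastic net prior, $\xi=(z,y)$ and
$$v(x,\xi)=\tfrac12|x|^2+|x|_1+|y-\langle z,x\rangle|-|y|.$$
The gradient jumps across hyperplanes, near which (1.3) is of order one. The covariate $z$ may have few moments. To compute a posterior probability one needs a discontinuous $f$. Thus all three requirements of [20] fail, and it is natural to ask whether antithetic coupling is of any use here.

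We prove that it still gives the cost $\varepsilon^{-2}$, with no logarithmic factor and no assumption on the set of discontinuities. Although (1.3) is not small, it is the divergence of a small vector field, and the Gaussian noise averages it out over time. This mechanism distinguishes between the two indices of MASGA. Refining the step gives more averaging, whereas enlarging the batch does not.

## 2 Main result

**Assumptions 2.1.** The functions $v$ and $g$ are jointly measurable, $v(0,\xi)=0$ and $g(x,\xi)\in\partial_xv(x,\xi)$. Moreover:

i) there is $K\in(0,1]$ such that $v(\cdot,\xi)-\frac K2|\cdot|^2$ is convex for every $\xi$;

ii) there are $p>2$ and $M\in L^p(\nu)$, $M\ge1$, such that $|g(x,\xi)|\le M(\xi)(1+|x|)$;

iii) $f$ is either $1$-Lipschitz with $f(0)=0$, or the indicator of a non-empty convex Borel set.

Compared with Assumptions 2.1 in [20], the smoothness condition is deleted and the growth constant may be unbounded in $\xi$. Linear combinations of test functions are covered by linearity.

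Throughout, $h_0\le K/(16\|M\|_2^2)$ is the reciprocal of an integer, and $x_0\in\mathbb R^d$ is fixed. Let $h\le h_0/2$ with $1/(2h)\in\mathbb N$, and let $T\ge1$ and $J\ge0$ be integers. The *fine chain* is (1.2), started from $x_0$ at the index $-J/h$. The *coarse chains* start from $Y_0^\pm=x_0$ and satisfy
$$\begin{aligned}Y^+_j&=Y^+_{j-1}-2h\,g(Y^+_{j-1},\xi_{2j-1})+w_{2j-1}+w_{2j},\\ Y^-_j&=Y^-_{j-1}-2h\,g(Y^-_{j-1},\xi_{2j})+w_{2j-1}+w_{2j}.\end{aligned}\tag{2.1}$$
Put $\bar Y_j=\frac12(Y_j^++Y_j^-)$. We average the antithetic difference over the last unit of time:
$$\Delta^{h,T,J}=h\sum_{T-1\le kh<T}f(Y_k)-h\sum_{T-1\le 2jh<T}\big(f(Y_j^+)+f(Y_j^-)\big).$$

**Theorem 2.2.** *Let Assumptions 2.1 hold. For every $\eta>0$ there is a constant $C$, independent of $h,T,J$ and $f$, such that*
$$\mathbb E\max_{T-1\le2jh\le T}|Y_{2j}-\bar Y_j|^2+\mathbb E|\Delta^{h,T,J}|^2\le Ch^{-\eta}\big(h^{3/2}+(T+J)h^{p/2}+e^{-KT}\big).$$
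*The second term on the right can be omitted if $M$ is constant, and the third if $J=0$.*

Now take $J=\lceil2/K\rceil$, $h_\ell=2^{-\ell}h_0$ and $T_\ell=1+\ell J$. Let $P_\ell$ be the average of $f(Y_k)$ over $T_\ell-1\le kh_\ell<T_\ell$ for the chain with step $h_\ell$ and $Y_0=x_0$. Put $\Delta_0=P_0$ and $\Delta_\ell=\Delta^{h_\ell,T_{\ell-1},J}$ for $\ell\ge1$. Draw an independent level $L$ with probabilities $q_\ell\propto2^{-\ell}(\ell+1)^{-3}$, and define
$$\mathcal A(f)=\Delta_L/q_L.$$

**Theorem 2.3.** *Under Assumptions 2.1, $\mathbb E\Delta_\ell^2\le C2^{-\gamma\ell}$ for every $\gamma<\min(3,p)/2$. The estimator $\mathcal A(f)$ has mean $(f,\pi)$ and finite variance, and it uses a finite expected number of evaluations of $g$. Hence an average of independent copies attains root mean square error $\varepsilon\le1$ at expected cost at most $C\varepsilon^{-2}$.*

All constants in our upper bounds are at most polynomial in $d$, $1/K$, $\|M\|_p$, $\beta$, $1/\beta$, $|x_0|$ and $1/h_0$. The polynomial depends only on the exponents involved ($p$, $\eta$, $\gamma$ and the orders of moments). We do not optimise it.

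Let $\bar g=\int g(\cdot,\xi)\,\nu(d\xi)$. Since $V$ is strongly convex and its subgradients grow linearly, the equation
$$d\mathsf Y_t=-\bar g(\mathsf Y_t)\,dt+\beta\,dW_t\tag{2.2}$$
has a unique strong solution for every square integrable initial value, and $\pi$ is invariant [13, Theorems 4.4 and 4.11]. For exact subgradients the two coarse chains coincide, which gives the following by-product.

**Corollary 2.4.** *Suppose in addition that $g$ and $M$ do not depend on $\xi$. Let $h\le h_0$, $1/h\in\mathbb N$, $Y_0=\mathsf Y_0=x_0$ and $w_k=\beta(W_{kh}-W_{(k-1)h})$. Then $\sup_k\|Y_k-\mathsf Y_{kh}\|_2\le Ch^{3/4-\eta}$ for every $\eta>0$.*

**Scope of the result.** For $v=x^2/2-\xi x$, the mean of $\pi$ is $\mathbb E\xi$. Lower bounds for mean estimation therefore show that $\varepsilon^{-2}$ cannot be improved, and that it cannot be attained for $p<2$, see [10]. Section 5 shows that the exponent $3/2$ is sharp, that the time average cannot be dropped, and that the batch index fails. We do not settle the case $p=2$ and, like [20], we assume strong convexity.

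**Literature review.** The components of the estimator are known. Antithetic multilevel coupling for SDEs is due to Giles and Szpruch [16]. The coupling (2.1) was proposed by Giles, Nagapetyan, Szpruch, Vollmer and Zygalakis [15], together with growing horizons and path averaging. They tested it on a smooth model, where averaging changed only the constant. The random level comes from [21]. Our contribution is the analysis without smoothness.

For smooth potentials, [14] obtained the cost $\varepsilon^{-2}|\log\varepsilon|^3$, and [20] obtained $\varepsilon^{-2}$ at a finite horizon. Unbiased kinetic schemes are constructed in [5]. The non-smooth test functions in [16] are piecewise smooth and the coefficients are smooth. A condition of $2+\delta$ moments is known to suffice for antithetic estimators of static nested expectations [17].

Among other methods, the Zig-Zag sampler with subsampling [3] has no discretisation bias, but it needs almost sure bounds on the stochastic gradients. Chen, Chewi, Daskalakis and Rakhlin [6] sample with polylogarithmic overhead when the gradient noise has light tails. They also prove that, with only $p$ moments, a single sample of total variation accuracy $\delta$ needs $\Omega(\delta^{-1/(p-1)})$ queries. Theorem 2.3 pays neither overhead.

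Subgradient Langevin schemes are analysed in [11, 13, 18]. Under the assumptions of Corollary 2.4, [18] gives the strong order $1/4$. Regularisation by noise, in the spirit of Davie [8], gives orders above $1/2$ for exact drifts on a finite horizon. For bounded piecewise Lipschitz drifts, [7] obtains almost $3/4$ for $d\le2$ and almost $(d+1)/(2d)$ in higher dimensions, by stochastic sewing and a PDE transform.

We use neither tool. Instead we balance the entropy produced by the noise against the contraction of volume. A balance of this type is used for Lyapunov exponents in [2]. We then pass from first to second moments by Burkholder's good-$\lambda$ method [4]; a related use of the John–Nirenberg inequality appears in [19].

Section 3 reduces the theorems to one crucial lemma, which is proved in Section 4. Section 5 contains the examples. Two technical proofs are deferred to the appendices.

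## 3 General setting for the analysis

### 3.1 Regularised chains

The following modifications are used only in the proofs. Put $M_h=(K/(16h))^{1/2}\ge\|M\|_2$, and call $\xi$ *large* if $M(\xi)>M_h$. Let $(v^\flat,g^\flat)=(\frac K2|x|^2,Kx)$ for large $\xi$, and $(v^\flat,g^\flat)=(v,g)$ otherwise. Let
$$u(x,\xi)=\min_y\Big\{v^\flat(y,\xi)+\frac{|x-y|^2}{8h}\Big\}$$
be the Moreau envelope with parameter $4h$. Its standard properties [1] give
$$\begin{gathered}\langle x-y,\nabla u(x)-\nabla u(y)\rangle\ge\max\big\{\tfrac K2|x-y|^2,\ 4h|\nabla u(x)-\nabla u(y)|^2\big\},\\ |\nabla u(x,\xi)|\le|g^\flat(x,\xi)|\le(M(\xi)\wedge M_h)(1+|x|).\end{gathered}\tag{3.1}$$
The letter $\tau\in\{h,2h\}$ denotes the step of a chain. By (3.1), $\tau\nabla u$ is $\frac12$-Lipschitz. Hence $\mathrm{id}-\tau\nabla u$ is a bi-Lipschitz bijection, and its Lipschitz constant is at most $1-K\tau/2$.

Replacing $g$ by $g^\flat$ in (1.2) and (2.1) gives the *truncated* chains. Replacing it by $\nabla u$ gives the *regularised* chains $X$ and $X^\pm$. We write $X_j^\pm=\bar X_j\pm D_j$.

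**Lemma 3.1.** *Let $q\ge2$ and let the starting points be deterministic. Every truncated or regularised chain satisfies $\sup_k\|X_k\|_q\le C(1+|X_0|)$. Moreover,*
$$\sup_j\|D_j\|_q\le C|D_0|+C\sqrt h\,(1+|X_0^+|+|X_0^-|).$$

The proof is in Section 6.

We use the following convention. A *window* is a time interval of length at most one. Suppose that the chains under consideration start a window at deterministic points. Let $R_0$ be one plus the sum of their norms, plus $|D_0|/\sqrt h$ if the coarse pair is involved. For $\eta>0$ put
$$R=h^{-\eta}R_0,\qquad \varrho=4R\sqrt h.$$
We write $A\prec B$ if $A\le C_\eta R^cB$ for every $\eta>0$, with an absolute exponent $c$.

Let $\Omega$ be the event that, throughout the window, the truncated and regularised chains have norm at most $R$, while $D_j$ and all Gaussian increments have norm at most $R\sqrt h$. Lemma 3.1 and Markov's inequality give $\mathbb P(\Omega^c)\le C_{\eta,N}h^N$ for every $N$. Each variable that we localise to $\Omega$ has $L^2$ norm at most $C(R_0/h)^c$. The contribution of $\Omega^c$ to its expectation is therefore $\prec h^{10}$, and we omit it.

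For chains started from $x_0$, all this holds on every later window with $R_0=1$.

**Lemma 3.2.** *Let $Y$ be one of the three chains of Section 2, and let $X$ be its regularised version. On every window ending by time $T$,*
$$\mathbb E\max_k|Y_k-X_k|^2\prec h^{3/2}+(T+J)h^{p/2}.$$
*The last term can be omitted if $M$ is constant.*

The proof is in Section 7.

We also regularise $f$. Put $f_h=f$ in the Lipschitz case, and $f_h=(1-\operatorname{dist}(\cdot,\mathcal C)/h)_+$ if $f=1_{\mathcal C}$. In both cases $f_h$ is $h^{-1}$-Lipschitz. The next lemma, proved in Section 4.1, says that time averages depend on the path in an essentially Lipschitz way.

**Lemma 3.3.** *Let $X$ be a truncated or regularised chain started from $x_0$, and let $k$ range over at most $1/\tau$ consecutive indices. For arbitrary random vectors $X_k'$ and for $\tilde f\in\{f,f_h\}$,*
$$\Big\|\tau\sum_k|\tilde f(X_k')-f_h(X_k)|\Big\|_2\prec\big\|\max_k|X_k'-X_k|\big\|_2+h.$$

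### 3.2 The crucial lemma and the proofs of the theorems

Write $u_k=u(\cdot,\xi_k)$ and $\mathsf T_k=\mathrm{id}-h\nabla u_k$. Two steps of the fine chain are given by $X_{2j+2}=F_j(X_{2j})$, where
$$F_j(x)=\mathsf T_{2j+2}(\mathsf T_{2j+1}x+w_{2j+1})+w_{2j+2}.$$
Put $F_{s,t}=F_{t-1}\circ\dots\circ F_s$ and $\hat X_j=\mathsf T_{2j+1}\bar X_j+w_{2j+1}$.

We treat the drift and the test function together. Let $G(x,\xi)=(\nabla u(x,\xi),f_h(x))\in\mathbb R^{d+1}$, and define the residual
$$r_j=(r_j^X,r_j^A)=G(X_j^+,\xi_{2j+1})-G(\bar X_j,\xi_{2j+1})+G(X_j^-,\xi_{2j+2})-G(\hat X_j,\xi_{2j+2}).$$
Direct substitution gives
$$F_j(\bar X_j)-\bar X_{j+1}=h\,r_j^X.\tag{3.2}$$
The error accumulated between the coarse indices $s\le t$ is
$$e_{s,t}=\Big|\Big(F_{s,t}(\bar X_s)-\bar X_t,\ h\sum_{j=s}^{t-1}r_j^A\Big)\Big|.$$

**Lemma 3.4.** *For the regularised chains started from $x_0$, we have $\|\max_{s\le t\le s+1/(2h)}e_{s,t}\|_2\prec h^{3/4}$, uniformly in $s\ge0$.*

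*Proof of Theorem 2.2.* Each $F_j$ has Lipschitz constant at most $e^{-Kh}$, so
$$|X_{2t}-\bar X_t|\le e^{-Kh(t-s)}|X_{2s}-\bar X_s|+e_{s,t}.$$
Iterate this over unit windows. Lemmas 3.1 and 3.4 and Minkowski's inequality give
$$\Big\|\max_{T-1\le2jh\le T}|X_{2j}-\bar X_j|\Big\|_2\prec h^{3/4}+e^{-KT/2}1_{\{J>0\}}.\tag{3.3}$$
Together with Lemma 3.2, this proves the bound on the paths.

In $\Delta^{h,T,J}$, first replace $f$ by $f_h$ and each chain by its regularised version. Lemmas 3.2 and 3.3 bound the resulting error. Then replace $X_{2j}$ by $\bar X_j$ and $X_{2j+1}$ by $\hat X_j$. Since $|X_{2j+1}-\hat X_j|\le|X_{2j}-\bar X_j|$, this error is bounded by Lemma 3.3 and (3.3). What remains is $-h\sum_jr_j^A$, summed over the last window, and Lemma 3.4 applies. ∎

*Proof of Theorem 2.3.* The bound on $\mathbb E\Delta_\ell^2$ follows from Theorem 2.2, because $e^{-KT_{\ell-1}}\le C4^{-\ell}$. For $h\le h_0$, Assumptions 2.1 give $\mathbb E|Y_k|^2\le(1-Kh)\mathbb E|Y_{k-1}|^2+Ch$, which covers $\ell=0$.

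Level $\ell$ uses at most $2T_\ell/h_\ell$ evaluations of $g$. Taking $\gamma>1$, we see that $\sum_\ell q_\ell T_\ell/h_\ell$ and $\sum_\ell\mathbb E\Delta_\ell^2/q_\ell$ are both finite. Moreover, $\mathbb E\Delta_\ell=\mathbb EP_\ell-\mathbb EP_{\ell-1}$, so $\mathbb E\mathcal A(f)=\lim_\ell\mathbb EP_\ell$.

To identify the limit, drive (1.2) with $Y_0=x_0$ by the Brownian motion in (2.2). For $kh\le t\le(k+1)h$ put
$$\tilde Y_t=Y_k-(t-kh)g(Y_k,\xi_{k+1})+\beta(W_t-W_{kh}).$$
Both processes have bounded second moments, and
$$\tfrac d{dt}\mathbb E|\tilde Y_t-\mathsf Y_t|^2=-2\mathbb E\langle\tilde Y_t-\mathsf Y_t,\ g(Y_k,\xi_{k+1})-\bar g(\mathsf Y_t)\rangle.$$
Replacing $\tilde Y_t$ by $Y_k$ on the right costs $C\sqrt h$. We can then average over $\xi_{k+1}$ and use strong convexity. The derivative is thus at most $-K\mathbb E|\tilde Y_t-\mathsf Y_t|^2+C\sqrt h$, and
$$\mathbb E|Y_k-\mathsf Y_{kh}|^2\le e^{-Kkh}\mathbb E|x_0-\mathsf Y_0|^2+C\sqrt h.\tag{3.4}$$
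Taking $\mathsf Y_0\sim\pi$ shows that the laws averaged in $P_\ell$ converge to $\pi$ in $W_2$. Since $f$ is continuous $\pi$-almost everywhere and grows at most linearly, $\mathbb EP_\ell\to(f,\pi)$. ∎

*Proof of Corollary 2.4.* Apply Theorem 2.2 with $J=0$ to the fine steps $2^{-i}h$, $i\ge1$, and sum the geometric series. By (3.4), the refined chains converge to $\mathsf Y$. ∎

## 4 Analysis of the antithetic coupling

### 4.1 Time spent near the discontinuities

For a convex function $\varphi$, let $\omega_r\varphi(x)$ be the diameter of the set of all subgradients of $\varphi$ at points of the closed ball $B(x,r)$. The following discrete Tanaka estimate holds whatever the geometry of the discontinuities.

**Lemma 4.1.** *Let $X_k=X_{k-1}-\tau b_k+w_k$ for $1\le k\le n$, where $n\tau\le1$ and $w_k\sim\mathcal N(0,\beta^2\tau I)$ is independent of $(X_{k-1},b_k)$. Suppose that all $\|X_k\|_2$ and $\|b_k\|_2$ are at most $Q$, where $Q\ge1$. Let $\varphi$ be convex, with subgradients at $x$ bounded by $1+|x|$. Then, for all $r>0$,*
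$$\tau\sum_{k=1}^n\mathbb E\,\omega_r\varphi(X_k)\le CQ^2r.$$

*Proof.* For $r\ge1$ this follows from the growth bound, so let $r<1$. Write $\varphi_t(x)=\mathbb E\varphi(x+tZ)$, where $Z$ is standard normal. We first show that
$$\omega_r\varphi\le C(\varphi_r-\varphi)/r.\tag{4.1}$$
Fix $x$ and $\zeta_0\in\partial\varphi(x)$, and put $\tilde\varphi(y)=\varphi(x+y)-\varphi(x)-\langle\zeta_0,y\rangle\ge0$. For a unit vector $e$, Jensen's inequality conditionally on $\langle Z,e\rangle$ gives
$$\varphi_r(x)-\varphi(x)=\mathbb E\tilde\varphi(rZ)\ge\mathbb E\tilde\varphi(r\langle Z,e\rangle e)\ge\mathbb P(Z_1\ge2)\,\tilde\varphi(2re).$$
Every subgradient of $\tilde\varphi$ on $B(0,r)$ has norm at most $r^{-1}\sup_{B(0,2r)}\tilde\varphi$. This proves (4.1).

Now fix $t\in(0,1]$, and put $\phi=\varphi_t$, $\sigma^2=\beta^2\tau$ and $m_k=X_{k-1}-\tau b_k$. The function $s\mapsto\phi_s(x)$ is convex, with derivative $s\Delta\phi_s(x)$. Hence
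$$(\sqrt2-1)\sigma^2\Delta\phi_\sigma\le\phi_{\sqrt2\sigma}-\phi_\sigma.$$
Evaluate this at $m_k$ and take expectations. Using the convexity of $\phi_\sigma$ for the second inequality, we get
$$(\sqrt2-1)\beta^2\tau\,\mathbb E\Delta\phi(X_k)\le\mathbb E\phi_\sigma(X_k)-\mathbb E\phi_\sigma(m_k)\le\mathbb E\phi_\sigma(X_k)-\mathbb E\phi_\sigma(X_{k-1})+C\tau Q^2.$$
Summing over $k$ gives $\tau\sum_k\mathbb E\Delta\varphi_t(X_k)\le CQ^2$. It remains to use (4.1) and the identity $\varphi_r-\varphi=\int_0^rt\,\Delta\varphi_t\,dt$. ∎

Put $\varphi^f=0$ if $f$ is Lipschitz, and $\varphi^f=\operatorname{dist}(\cdot,\mathcal C)$ if $f=1_{\mathcal C}$. For $y,z\in B(x,r)$ and $\tilde f\in\{f,f_h\}$ we have
$$|\tilde f(y)-f_h(z)|\le2r+\omega_{r+h}\varphi^f(x).\tag{4.2}$$
Indeed, in the indicator case the left side is at most one, and it vanishes unless $B(x,r+h)$ contains a boundary point of $\mathcal C$. At such a point $\partial\varphi^f$ contains both zero and a unit vector.

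Lemma 4.1 applies with $Q\le CR_0$ to every truncated or regularised chain, and also to $\bar X$. Let $\varphi(\cdot,\xi)$ be one of $v^\flat(\cdot,\xi)$, $u(\cdot,\xi)$ and $\varphi^f$. On $B(0,R)$ we have $\omega_\varrho\varphi\le CM(\xi)R$. Applying the lemma to $\varphi/M(\xi)$ and integrating in $\xi$, we obtain on every window
$$\tau\sum_k\mathbb E\Big[1_{\{|X_k|\le R\}}\int\big(\omega_\varrho\varphi(\cdot,\xi)(X_k)\big)^2\,\nu(d\xi)\Big]\prec\sqrt h.\tag{4.3}$$
The first index of the window may be included, since it contributes $\prec h$.

*Proof of Lemma 3.3.* Put $O_r=\tau\sum_k\omega_r\varphi^f(X_k)\le2$, and let $(\mathcal F_j)$ be the natural filtration of $X$. For $r\ge h$, Lemmas 3.1 and 4.1 and the Markov property give
$$\mathbb E\Big[\tau\sum_{k\ge j}\omega_r\varphi^f(X_k)\,\Big|\,\mathcal F_j\Big]\le Cr(1+|X_j|)^2.$$
The Garsia–Neveu lemma [9] states the following. If non-negative adapted variables $a_k$ satisfy $\mathbb E[\sum_{k\ge j}a_k|\mathcal F_j]\le\mathbb E[\Gamma|\mathcal F_j]$ for all $j$, then $\|\sum_k a_k\|_q\le q\|\Gamma\|_q$.

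Taking $\Gamma=Cr\max_j(1+|X_j|)^2$ gives $\|O_r\|_q\le C_qh^{-1/q}r$. Use Markov's inequality with $q$ large, a union bound over the radii $2^ih\le2$, and monotonicity in $r$. Outside an event of probability $Ch^2$, we find that $O_r\le2h^{-\eta}r$ for all $r\ge h$.

With $\delta=\max_k|X_k'-X_k|$, the sum in the lemma is at most $2\delta+O_{\delta+h}$ by (4.2). The claim follows. ∎

### 4.2 The coupled state forgets the last Gaussian increment

Let $A_{j+1}=A_j+hr_j^A$, and consider the Markov chain
$$\Sigma_j=(X_{2j},X_j^+,X_j^-,A_j)\in\mathbb R^{3d+1}.$$
Its Gaussian noise acts only in the $d$ directions which move the three chains together. We show that its law is regular in those directions.

Let $\mathcal G$ be the $\sigma$-field generated by all the data and by all $w_k$ with $k$ odd. For $j\ge1$ put
$$S_j=(\beta^2h)^{-1}\,\mathbb E[w_{2j}\mid\Sigma_j,\mathcal G].$$
The trivial bound on $\mathbb E|S_j|^2$ is of order $1/h$.

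**Lemma 4.2.** *Let $\Sigma_0=\mathsf s+h^{10}Z$, where $\mathsf s$ is deterministic and $Z$ is an independent standard normal vector. If $2nh\le1$, then $h\sum_{j=1}^n\mathbb E|S_j|^2\prec1$, uniformly in the last coordinate of $\mathsf s$.*

*Proof.* We have
$$\Sigma_j=\Gamma_j(\Sigma_{j-1})+(w_{2j},w_{2j},w_{2j},0),$$
where $\Gamma_j$ is a $\mathcal G$-measurable bi-Lipschitz bijection of $\mathbb R^{3d+1}$. Its derivative is block triangular. Its Jacobian $\mathcal J_j$ at $\Sigma_{j-1}$ is a product of four factors $\det(I-\tau\nabla^2u)$, two from the fine chain and one from each coarse chain. Each factor satisfies
$$0\le-\log\det(I-\tau\nabla^2u)\le\min\{d\log2,\ 2d\tau\|\nabla^2u\|\}.$$

We use the first bound for the first step of each chain. At later steps the state has a density and is independent of the next data point. Since $\|\nabla^2u\|\le\liminf_{r\to0}\omega_ru/r$ almost everywhere, Lemma 4.1 and Fatou's lemma give
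$$-\sum_{j=1}^n\mathbb E\log\mathcal J_j\le CR_0^2.\tag{4.4}$$

Let $\mathsf H$ denote differential entropy conditional on $\mathcal G$, averaged over $\mathcal G$. A change of variables gives
$$\mathsf H(\Gamma_j(\Sigma_{j-1}))=\mathsf H(\Sigma_{j-1})+\mathbb E\log\mathcal J_j.$$
The increment $w_{2j}$ is independent of $(\Sigma_{j-1},\mathcal G)$. Therefore $\mathsf H(\Sigma_j)-\mathsf H(\Gamma_j(\Sigma_{j-1}))$ is the conditional mutual information $I(w_{2j};\Sigma_j\mid\mathcal G)$. All these entropies are finite, by induction and Lemma 3.1.

This mutual information is the expected relative entropy of $\operatorname{Law}(w_{2j}\mid\Sigma_j,\mathcal G)$ with respect to $\mathcal N(0,\beta^2hI)$. A law with mean $m$ has relative entropy at least $|m|^2/(2\beta^2h)$. Summing over $j$, we obtain
$$\frac{\beta^2h}2\sum_{j=1}^n\mathbb E|S_j|^2\le\mathsf H(\Sigma_n)-\mathsf H(\Sigma_0)-\sum_{j=1}^n\mathbb E\log\mathcal J_j.$$
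Finally, $\mathbb E|\Sigma_n-\mathsf s|^2\le CR_0^2$, and Gaussian laws maximise entropy for a given second moment. Hence $\mathsf H(\Sigma_n)-\mathsf H(\Sigma_0)\le(3d+1)\log(CR_0h^{-10})$. Together with (4.4), this proves the lemma. ∎

### 4.3 Integration by parts in place of Taylor's formula

Put $\Psi_j=(X_{2j}-\bar X_j,A_j)$. By (3.2),
$$\Psi_{j+1}=\big(F_j(X_{2j})-F_j(\bar X_j),\,A_j\big)+hr_j.$$
By (3.1), $|\mathsf T_kx-\mathsf T_ky|^2\le|x-y|^2-|(x-y)-(\mathsf T_kx-\mathsf T_ky)|^2$. Applying this twice shows that $z=x-y$ and $z'=F_j(x)-F_j(y)$ satisfy $|z'|^2\le|z|^2-\frac12|z-z'|^2$. Young's inequality now gives
$$|\Psi_{j+1}|^2\le|\Psi_j|^2+2h\langle\Psi_j,r_j\rangle+3h^2|r_j|^2.$$
Let $\psi_j=(h^{3/2}+|\Psi_j|^2)^{1/2}$ and $\theta_j=\Psi_j/\psi_j$. By concavity of the square root,
$$\psi_{j+1}-\psi_j\le\Upsilon_j:=h\langle\theta_j,r_j\rangle+\tfrac32h^{5/4}|r_j|^2.\tag{4.5}$$

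**Lemma 4.3.** *For every deterministic $\Sigma_0$ and every $n$ with $2nh\le1$, we have $|\mathbb E\sum_{j<n}\Upsilon_j|\prec h^{3/4}$, uniformly in $A_0$.*

*Proof.* Add $h^{10}Z$ to $\Sigma_0$. By contractivity, each chain moves by at most $h^{10}|Z|$. Since $G$ is $(2/h)$-Lipschitz, $r_j$ and $A_j$ change by at most $Ch^9|Z|$, and hence $\theta_j$ changes by at most $Ch^8|Z|$. The expectation changes by at most $CR_0h^8$. We may therefore assume the initial condition of Lemma 4.2, for which the moment bounds hold with the same $R_0$.

Let $\operatorname{osc}_j(\xi)$ be the diameter of the image of $B(\bar X_j,2R\sqrt h)$ under $G(\cdot,\xi)$, and put
$$o_j^2=h+1_{\{|\bar X_j|\le R\}}\int\operatorname{osc}_j(\xi)^2\,\nu(d\xi).$$
By (4.2) and (4.3),
$$h\sum_j\mathbb E\,o_j^2\prec\sqrt h.\tag{4.6}$$
Since $hM_h\le\sqrt h/4$, the points $X_j^\pm$ and $\hat X_j$ lie in this ball on $\Omega$. There $|r_j|\le\operatorname{osc}_j(\xi_{2j+1})+\operatorname{osc}_j(\xi_{2j+2})$, and so
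$$h\sum_j\mathbb E|r_j|^2\prec\sqrt h.\tag{4.7}$$
This bounds the contribution of the second term of $\Upsilon_j$ by $\prec h^{3/4}$.

For the first term, let $\mathcal F_j$ contain all the information up to the coarse index $j$. Put $\bar G=\int G(\cdot,\xi)\,\nu(d\xi)$ and $\mu=\mathcal N(0,\beta^2hI)$, and let $\mathsf P$ denote convolution with $\mu$. Write $\delta_y^2\bar G(x)=\bar G(x+y)+\bar G(x-y)-2\bar G(x)$. Then
$$\mathbb E[r_j\mid\mathcal F_j]=\delta^2_{D_j}\bar G(\bar X_j)-\tfrac12\int\delta_w^2\bar G(\bar X_j)\,\mu(dw)+r_j^\circ,\tag{4.8}$$
where $r_j^\circ=\mathbb E[\mathsf P\bar G(\bar X_j)-\mathsf P\bar G(\mathsf T_{2j+1}\bar X_j)\mid\mathcal F_j]$.

On $\Omega$, for $|z-\bar X_j|\le R\sqrt h$,
$$\|\nabla\mathsf P\bar G(z)\|\le(\beta^2h)^{-1}\int|w|\,|\bar G(z+w)-\bar G(\bar X_j)|\,\mu(dw)\le CRh^{-1/2}o_j.$$
Here the region $|w|>R\sqrt h$ is handled by the Gaussian tail, the linear growth of $\bar G$ and the bound $o_j\ge\sqrt h$. The displacement $|\mathsf T_{2j+1}\bar X_j-\bar X_j|$ is at most $R\sqrt h$, and its conditional mean is at most $CRh$. Hence $|r_j^\circ|\le CR^2\sqrt h\,o_j$. By (4.6) and the Cauchy–Schwarz inequality, $h\sum_j\mathbb E|r_j^\circ|\prec h^{3/4}$.

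The other two terms in (4.8) are divergences. Indeed, the vector field
$$\Phi^0(x,y,\theta)=y\int_0^1\langle\theta,\bar G(x+ty)-\bar G(x-ty)\rangle\,dt$$
is Lipschitz in $x$, and $\operatorname{div}_x\Phi^0=\langle\theta,\delta_y^2\bar G(x)\rangle$. Put
$$\Phi_j=\Phi^0(\bar X_j,D_j,\theta_j)-\tfrac12\int\Phi^0(\bar X_j,w,\theta_j)\,\mu(dw).$$
On $\Omega$ we have $|\Phi_j|\le CR\sqrt h\,o_j$, with the Gaussian tail treated as above. Thus $h\sum_j\mathbb E|\Phi_j|^2\prec h^{3/2}$.

For $j\ge1$, the increment $w_{2j}$ is independent of $(\bar X_j-w_{2j},D_j,\theta_j)$. This is because it cancels in differences of the chains and does not enter $A_j$. Moreover, $\Phi_j$ is a function of $\Sigma_j$. Gaussian integration by parts therefore gives
$$\mathbb E\langle\theta_j,r_j-r_j^\circ\rangle=(\beta^2h)^{-1}\mathbb E\langle\Phi_j,w_{2j}\rangle=\mathbb E\langle\Phi_j,S_j\rangle.$$
By the Cauchy–Schwarz inequality and Lemma 4.2, $h\sum_{j\ge1}|\mathbb E\langle\Phi_j,S_j\rangle|\prec h^{3/4}$. The remaining term $h|\mathbb E\langle\theta_0,r_0\rangle|$ is at most $CR_0h$. ∎

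### 4.4 Proof of Lemma 3.4

Lemma 4.3 controls only first moments. However, it holds from every starting point, which lets us upgrade it.

Number the coarse indices of the window by $0,\dots,n$. Since the maps $F_j$ are contractions, $e_{s,t'}\le e_{s,t}+e_{t,t'}$ for $s\le t\le t'$. Also $e_{j,j+1}=h|r_j|$. Put
$$\Lambda=1+\max_j\big(|X_{2j}|+|X_j^+|+|X_j^-|+h^{-1/2}|D_j|\big),\qquad B=C(h^{-\eta}\Lambda)^ch^{3/4},$$
with $C$ and $c$ large enough for (4.9) below. Lemma 3.1 gives $\|\Lambda\|_q\le C_qh^{-1/q}$ for all $q$, so $\|B\|_2\prec h^{3/4}$.

Fix $s$, and restart $\Sigma$ at time $s$ from $(\bar X_s,X_s^+,X_s^-,0)$. For the restarted chain $|\Psi_t|=e_{s,t}$, and by contractivity its fine component has norm at most $3\Lambda$. Let $\Upsilon_j^{(s)}$ be the corresponding variables (4.5). Then (4.5), the Markov property and Lemma 4.3 give, for all $t\ge s$,
$$e_{s,t}\le h^{3/4}+\sum_{j=s}^{t-1}\Upsilon_j^{(s)},\qquad\Big|\mathbb E\Big[\sum_{j=t}^{n-1}\Upsilon_j^{(s)}\,\Big|\,\mathcal F_t\Big]\Big|\le B.\tag{4.9}$$

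For a stopping time $\varsigma\in[s,n]$, write the sum over $[s,\varsigma)$ as the difference of the sums over $[s,n)$ and $[\varsigma,n)$. By (4.9),
$$\mathbb E[e_{s,\varsigma}\mid\mathcal F_s]\le B_s:=3\,\mathbb E[B\mid\mathcal F_s].$$
Stopping when $e_{s,t}$ first exceeds $\lambda$ yields
$$\mathbb P\big(\max_te_{s,t}>\lambda\mid\mathcal F_s\big)\le B_s/\lambda.\tag{4.10}$$

Let $e^*=\max_te_{0,t}$ and $B^*=\max_sB_s+\max_je_{j,j+1}$. Suppose that $e^*>3\lambda$ and $B^*\le\lambda/18$, and let $s$ be the first index with $e_{0,s}>\lambda$. Then $e_{0,s}\le2\lambda$, so $\max_te_{s,t}>\lambda$, while $B_s\le\lambda/18$. Applying (4.10) at each possible value of $s$, we obtain
$$\mathbb P(e^*>3\lambda)\le\tfrac1{18}\mathbb P(e^*>\lambda)+\mathbb P(B^*>\lambda/18).$$
Integrate against $2\lambda\,d\lambda$. Since $e^*\le h\sum_j|r_j|$ is square integrable, we get $\mathbb E(e^*)^2\le18^3\,\mathbb E(B^*)^2$. Finally, Doob's inequality and (4.7) give
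$$\mathbb E(B^*)^2\le C\,\mathbb EB^2+2h^2\sum_j\mathbb E|r_j|^2\prec h^{3/2}.\qquad∎$$

## 5 On the sharpness of the result: three simple examples

Ellinger [12] considers scalar SDEs with additive noise whose drift is piecewise Lipschitz, has a piecewise Lipschitz derivative and has at least one jump. He proves that every method using $W$ at $n$ fixed times has $L^2$ error at least $cn^{-3/4}$ at time one. The drift $-x-\operatorname{sgn}x$ thus shows that the exponent in Corollary 2.4 is optimal.

We now turn to the level variances. In this section $d=\beta=1$, the data take the values $\pm1$ with equal probability, and $c$ denotes a positive constant.

**Example 5.1 (The exponent $3/2$).** Let $v=x^2/2$, $f=1_{(0,\infty)}$, $x_0=0$, $T=1$ and $J=0$. The difference $z_j=Y_{2j}-Y_j^+$ satisfies
$$z_{j+1}=(1-2h)z_j+h^2Y_{2j}-hw_{2j+1},$$
so $\|\max_j|z_j|\|_2\prec h$. By Lemma 3.3, up to an error $\prec h$ in $L^2$,
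$$\Delta^{h,1,0}=h\sum_j\big(f(Y_j^++w_{2j+1})-f(Y_j^+)\big).$$
Given the coarse increments, the summands are independent. A summand has conditional variance at least $c$ when $|Y_j^+|$ and $|w_{2j+1}+w_{2j+2}|$ are both at most $\sqrt h$. This event has probability at least $c\sqrt h$. Hence $\mathbb V[\Delta^{h,1,0}]\ge ch^{3/2}$ for small $h$.

**Example 5.2 (The time average is needed).** Let $v=x^2/2-\xi x$, $x_0=0$ and $J=0$. Consider the endpoint difference at time one, with $h=h_\ell$:
$$\Delta_\ell^{\rm end}=f(Y_{1/h})-\tfrac12\big(f(Y^+_{1/(2h)})+f(Y^-_{1/(2h)})\big).$$
For large $\ell$, choose disjoint intervals $I_\ell\subset[0,2]$ with left endpoints $a_\ell$, whose lengths lie in $[\ell^{-2}/2,\ell^{-2}]$ and are multiples of $2\pi\sqrt{h_\ell}$. Let $f(x)=\sqrt{h_\ell}\sin((x-a_\ell)/\sqrt{h_\ell})$ on $I_\ell$, and let $f=0$ elsewhere. Then $f$ is $1$-Lipschitz.

Write the coarse endpoints as $\bar Y\pm D$. The variable $D$ depends only on the data, and $D/\sqrt h$ has a non-degenerate normal limit. Given the data, $\bar Y$ has a density bounded below on $[0,2]$. If $1\le|D|/\sqrt h\le2$ and $[\bar Y-2\sqrt h,\bar Y+2\sqrt h]\subset I_\ell$, then
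$$f(\bar Y)-\tfrac12\big(f(\bar Y+D)+f(\bar Y-D)\big)=f(\bar Y)\big(1-\cos(D/\sqrt h)\big).$$
The left side therefore exceeds $c\sqrt h$ with probability at least $c\ell^{-2}$, and the same holds for its negative. By Theorem 2.2, $\|Y_{1/h}-\bar Y\|_2\le Ch^{2/3}$. Hence $\mathbb V[\Delta_\ell^{\rm end}]\ge ch_\ell/\ell^2$ for large $\ell$, and $\sum_\ell\sqrt{V_\ell C_\ell}=\infty$.

The results of [20] are stated for Lipschitz $f$, while their proof uses second derivatives of $f$. This example shows that endpoint differences do need some condition beyond the Lipschitz property.

**Example 5.3 (The batch index fails).** Let $v=x^2/2-\xi x+|x|$, $f(x)=x$ and $x_0=1$. Fix $h\in(0,1)$ and a number of steps $n\ge2$; here $c$ may depend on both. As in [20], let three chains with step $h$ share their Gaussian increments. The chain $Y$ uses a batch of size $2s$, and $Y^\pm$ use its two halves, whose means are $\bar\xi_k^\pm$. The difference $z_k=Y_k-\bar Y_k$ satisfies
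$$z_k=(1-h)z_{k-1}-h\big(\operatorname{sgn}Y_{k-1}-\tfrac12\operatorname{sgn}Y^+_{k-1}-\tfrac12\operatorname{sgn}Y^-_{k-1}\big).$$
If all three chains are positive before time $k$, then $z_k=0$ and $Y_k^\pm=Y_k\pm\tilde D_k$, where
$$\tilde D_k=\frac h2\sum_{i=1}^k(1-h)^{k-i}(\bar\xi_i^+-\bar\xi_i^-)\in[-1,1].$$

Consider the event that $Y_k\in[2,3]$ for $1\le k\le n-2$ and $0<Y_{n-1}<|\tilde D_{n-1}|$. Conditioning on the data and using Khintchine's inequality, we see that its probability is at least $c\,\mathbb E|\tilde D_{n-1}|\ge cs^{-1/2}$. On this event $z_k=0$ for $k<n$ and $z_n=-h$. On the other hand, all the $z_k$ vanish with probability at least $c$.

Thus both $z_n$ and $h\sum_{k\le n}z_k$ have variance at least $cs^{-1/2}$, compared with $O(s^{-2})$ in the smooth case. The product of variance and cost grows at least like $\sqrt s$.

## 6 Appendix: Uniform bounds on moments

*Proof of Lemma 3.1.* We may take $q$ even. Let $b$ be $g^\flat$ or $\nabla u$, and put $M^\flat=M\wedge M_h$, so that $\tau(M^\flat)^2\le K/8$. By strong convexity, (3.1) and Young's inequality,
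$$|x-\tau b(x)|^2\le(1-K\tau)|x|^2+2\tau M^\flat|x|+2\tau^2(M^\flat)^2(1+|x|^2)\le(1-K\tau/2)|x|^2+\kappa,$$
where $\kappa=5\tau(M^\flat)^2/K$. We have $\kappa\le1$ and $\mathbb E\kappa\le C\tau$. Raising to the power $q/2$ and then adding the Gaussian increment gives
$$\mathbb E|x-\tau b(x)+w|^q\le(1-K\tau/2)|x|^q+C\tau(1+|x|^{q-2})\le(1-K\tau/4)|x|^q+C\tau.$$
Iteration proves the first claim.

Let $H_j=D_j/\sqrt h$. Then $H_{j+1}=H_j+\zeta_j$, where
$$\zeta_j=-\sqrt h\,\big(\nabla u_{2j+1}(X_j^+)-\nabla u_{2j+2}(X_j^-)\big).$$
Put $N_j=1+|X_j^+|+|X_j^-|$. By (3.1) and the bound $\sqrt hM_h\le1$,
$$\mathbb E[\langle H_j,\zeta_j\rangle\mid\mathcal F_j]\le-Kh|H_j|^2,\qquad\mathbb E[|\zeta_j|^m\mid\mathcal F_j]\le C_mhN_j^m\quad(m\ge2).$$
Now use
$$|H+\zeta|^q\le|H|^q+q|H|^{q-2}\langle H,\zeta\rangle+C_q\big(|H|^{q-2}|\zeta|^2+|\zeta|^q\big)$$
and Young's inequality. We get $\mathbb E|H_{j+1}|^q\le(1-Kh)\mathbb E|H_j|^q+Ch\,\mathbb EN_j^q$, which proves the second claim. ∎

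## 7 Appendix: Proof of Lemma 3.2

Consider one chain with step $\tau$. Relabel its data and Gaussian increments as $\xi_k$ and $w_k$, $k\ge1$. Let $Y^\flat$ be its truncated version.

### 7.1 Truncation

If $M$ is constant, no data point is large and $Y=Y^\flat$.

In general, put $\delta_k=Y_k-Y_k^\flat$, $M_k=M(\xi_k)$ and $N_k=1+|Y_k^\flat|$. Let $i_k$ be the indicator that $\xi_k$ is large, and let $I_k=\max_{j\le k}i_j$. The two chains agree up to time $k$ when $I_k=0$. Hence, with both functions evaluated at $\xi_k$,
$$|g(Y^\flat_{k-1})-g^\flat(Y^\flat_{k-1})|\le2M_kN_{k-1}i_k,\qquad|g(Y_{k-1})-g^\flat(Y^\flat_{k-1})|\le M_k(2N_{k-1}+|\delta_{k-1}|)I_k.$$
Expanding the square and using strong convexity gives $|\delta_k|^2\le(1-2K\tau)|\delta_{k-1}|^2+U_k$, where
$$U_k=4\tau|\delta_{k-1}|M_kN_{k-1}i_k+2\tau^2M_k^2|\delta_{k-1}|^2+8\tau^2M_k^2N_{k-1}^2I_k.$$

Since $M\in L^p$, we have
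$$\mathbb EM_ki_k\le Ch^{(p-1)/2},\qquad\mathbb EM_k^2i_k\le Ch^{p/2-1},\qquad\mathbb EI_{k-1}\le C(T+J)h^{p/2-1}.$$
All moments of $N_{k-1}$ are bounded, so Hölder's inequality gives $\mathbb EN_{k-1}^2I_{k-1}\prec(T+J)h^{p/2-1}$. We now use $I_k\le I_{k-1}+i_k$, the independence of $\xi_k$ from the past, the bound $\tau\le h_0$ and Young's inequality. They give
$$\mathbb EU_k\le K\tau\,\mathbb E|\delta_{k-1}|^2+C\tau(T+J)h^{p/2-\eta}.$$
It follows that $\mathbb E|\delta_k|^2\prec(T+J)h^{p/2}$.

On a window starting at $k_0$ we have $\max_k|\delta_k|^2\le|\delta_{k_0}|^2+\sum_kU_k$. The maximum therefore satisfies the same bound.

### 7.2 The Moreau envelope

Now put $\delta_k=Y_k^\flat-X_k$ and $\rho_k=(g^\flat-\nabla u)(Y_k^\flat,\xi_{k+1})$. With $y_k=\nabla u_{k+1}(Y_k^\flat)-\nabla u_{k+1}(X_k)$ we have $\delta_{k+1}=\delta_k-\tau(y_k+\rho_k)$. By (3.1), $2\tau^2|y_k|^2\le\tau\langle\delta_k,y_k\rangle$, and so
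$$|\delta_{k+1}|^2\le(1-K\tau/2)|\delta_k|^2-2\tau\langle\delta_k,\rho_k\rangle+2\tau^2|\rho_k|^2.\tag{7.1}$$

Let $\mathcal H_k=\sigma(\xi_1,\dots,\xi_k,w_1,\dots,w_{k-1})$. Then $\delta_k$ and $m_k=Y_k^\flat-w_k$ are $\mathcal H_k$-measurable, and $\rho_k$ is $\mathcal H_{k+1}$-measurable. Put $\bar\rho_k=\mathbb E[\rho_k\mid\mathcal H_k]$ for $k\ge1$. Since $\delta_0=0$, we may put $\bar\rho_0=0$. We claim that, on every window,
$$\tau\sum_k\big(\mathbb E|\bar\rho_k|^2+\tau\,\mathbb E|\rho_k|^2\big)\prec h^{3/2}.\tag{7.2}$$

Let $v^t$ be the Moreau envelope of $v^\flat$ with parameter $t$. We use the standard relations
$$\nabla v^t(x)\in\partial v^\flat\big(x-t\nabla v^t(x)\big),\qquad|\nabla v^t|\le|g^\flat|,\qquad\chi:=v^\flat-u=\frac12\int_0^{4h}|\nabla v^t|^2\,dt.$$
Recall that $4hM_h\le\sqrt h$. On $\Omega$, for $t\le4h$, both $\nabla v^t(Y_k^\flat)$ and $\nabla v^t(m_k)$ are therefore subgradients of $v^\flat$ at points of $B(Y_k^\flat,\varrho)$. Consequently, for every $\xi$,
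$$|(g^\flat-\nabla u)(Y_k^\flat)|\le\omega_\varrho v^\flat(Y_k^\flat),\qquad|\chi(Y_k^\flat)-\chi(m_k)|\le ChM(\xi)R\,\omega_\varrho v^\flat(Y_k^\flat).$$
The first inequality and (4.3) bound the second term in (7.2).

For the first term, note that $g^\flat-\nabla u=\nabla\chi$ almost everywhere. Gaussian integration by parts gives
$$\bar\rho_k=(\beta^2\tau)^{-1}\,\mathbb E\Big[w_k\int\big(\chi(Y_k^\flat,\xi)-\chi(m_k,\xi)\big)\,\nu(d\xi)\,\Big|\,\mathcal H_k\Big].$$
Apply Jensen's inequality, localise to $\Omega$, and use the Cauchy–Schwarz inequality in $\xi$. Up to the negligible contribution of $\Omega^c$,
$$\mathbb E|\bar\rho_k|^2\le CR^4h\;\mathbb E\Big[1_{\{|Y_k^\flat|\le R\}}\int\big(\omega_\varrho v^\flat(\cdot,\xi)(Y_k^\flat)\big)^2\,\nu(d\xi)\Big].$$
Now (4.3) proves (7.2).

Taking expectations in (7.1) and using Young's inequality gives
$$\mathbb E|\delta_{k+1}|^2\le(1-K\tau/4)\mathbb E|\delta_k|^2+4K^{-1}\tau\,\mathbb E|\bar\rho_k|^2+2\tau^2\mathbb E|\rho_k|^2.$$
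Iterating, and grouping the terms into unit windows, we obtain $\sup_k\mathbb E|\delta_k|^2\prec h^{3/2}$.

Finally, let $\delta^*$ be the maximum of $|\delta_k|$ over a window starting at $k_0$. Summing (7.1) gives
$$(\delta^*)^2\le|\delta_{k_0}|^2+2\tau\sum_k|\delta_k||\bar\rho_k|+2\tau^2\sum_k|\rho_k|^2+2\max_l\Big|\tau\sum_{k_0\le k<l}\langle\delta_k,\rho_k-\bar\rho_k\rangle\Big|.$$
The last sum is a martingale. By the Davis and Young inequalities, the last term has expectation at most $\frac12\mathbb E(\delta^*)^2+C\tau^2\sum_k\mathbb E|\rho_k|^2$. Hence $\mathbb E(\delta^*)^2\prec h^{3/2}$ by (7.2). Together with Section 7.1, this proves Lemma 3.2. ∎
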